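# Higher-Order Responsibility and Iterated Admissibility in Finite Games with Perfect Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

When nobody is counterfactually responsible for a harm, somebody may be responsible for this gap, or for the gap that is left after that, and so on. Shi (2024) proved that this hierarchy closes for every avoidable harm in finite games with perfect information, and asked what happens under imperfect information. This paper answers the question for counterfactual responsibility in finite games with perfect recall, by relating the hierarchy to the iterated deletion of weakly dominated strategies.

Suppose that every agent has zero loss in the harmless outcomes and positive loss in the harmful ones. If the sizes of the losses are unknown, then the gap of order $k$ is exactly the set of harmful outcomes that survive $k$ rounds of deletion. If they are known, then the gap is an upper bound on this set, and the bound is attained under perfect information. The main theorem shows that a harmful outcome stays in the gap at all orders if and only if it survives all rounds for some loss function shared by all agents. Thus, no way of assigning blame leaves a smaller gap, unless it sometimes blames a team whose members share a loss function and use surviving strategies. For mechanisms described by Boolean formulae, deciding whether the hierarchy closes is EXPTIME-complete, already with four agents.

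## 1 Introduction

On 1 July 2002, a passenger aircraft and a cargo aircraft collided over Überlingen in southern Germany, killing 71 people. Shortly before, the on-board collision avoidance systems had advised the first crew to climb and the second to descend. The second crew descended. So did the first, following the instruction of a controller who did not know about the advisories (BFU 2004).

Consider a caricature of such an encounter, which is not meant to judge the people involved. Crew $a$ and then crew $b$ either follow (F) their advisory or disregard (D) it. The flight is safe only if both follow, see Table 1.

| | $b$ follows | $b$ disregards |
|---|---|---|
| **$a$ follows** | FF: safe | FD: collision |
| **$a$ disregards** | DF: collision | DD: near miss |

*Table 1: The two-crew game. All outcomes except FF are harmful.*

Suppose first that crew $b$ sees the choice of crew $a$. In outcome FD, crew $b$ is *counterfactually responsible*, because it could have guaranteed safety. In outcomes DF and DD, neither crew could guarantee safety at any moment. These two outcomes form the *responsibility gap*. However, crew $a$ could have prevented the gap by following its advisory. It is responsible at the second order, and the second-order gap is empty.

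Compare this with how two crews who want to avoid harm would reason. For crew $b$, disregarding after F is weakly dominated. Once this is ruled out, disregarding is dominated for crew $a$ too. Two rounds of reasoning remove the harm, however the crews weigh a collision against a near miss.

Now suppose that crew $b$ does not see the choice of crew $a$. Neither crew can prevent the harm, so all three harmful outcomes stay in the gap at every order. The reasoning fails as well. If both crews consider a collision twice as bad as a near miss, then D is the best reply to D, and no strategy is dominated.

This paper shows that the agreement between the two analyses is general. The results concern finite games with perfect recall, and losses that are positive exactly in the harmful outcomes.

1. If the agents do not know the sizes of each other's losses, then the gap of order $k$ is the set of harmful outcomes surviving $k$ rounds of deletion (Theorem 2).
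2. If the losses are known, then every harmful outcome surviving $k$ rounds is in the gap of order $k$ (Theorem 3). Under perfect information, one choice of losses gives equality for all $k$ (Theorem 4).
3. A harmful outcome is in the gap at every order if and only if it survives all rounds for some known loss function common to all agents (Theorem 5).

Hence, closing the hierarchy, which is defined in terms of blame after the event, is the same as making sure that cautious reasoning avoids the harm for all such losses.

Section 2 discusses earlier work and Section 3 fixes the terminology. Section 4 describes the hierarchy under imperfect information. Section 5 contains the main results, and Section 6 treats complexity. Two proofs are deferred to the appendix.

## 2 Literature review and notion discussion

Counterfactual responsibility formalises the principle of alternative possibilities discussed by Frankfurt (1969). Under imperfect information, the agent is usually required to know how to prevent the harm (Yazdanpanah et al. 2019). The definition used here is essentially the single-agent case of the strategic backward responsibility of Baier, Funke, and Majumdar (2021). Naumov and Tao (2025) study the first-order gap under imperfect information and place the gap-free mechanisms between two classes of elected dictatorships.

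The hierarchy of gaps is due to Shi (2024). She shows that, in a game with perfect information, no moves of Nature, and $N$ outcomes, the counterfactual gap of order $N-1$ is empty whenever some outcome is harmless. Jiang and Naumov (2025) lower the order to $n$ when $n$ agents act once each and see all earlier actions. They also show that emptiness of the gap of a fixed order $d$ is $\Pi_{2d+1}$-complete when such a mechanism is given by a formula. Neither paper treats imperfect information or preferences. Shi also considers responsibility for seeing to it, which is not studied here.

Dominance has been used to define responsibility before. The closest work is that of De Giacomo et al. (2024), who build on an idea of Braham and van Hees (2012). For one agent facing an environment, they show that a strategy risks "inexcusable" responsibility exactly when it is weakly dominated with respect to a win-or-lose objective. That is a different notion of responsibility, and it is not iterated. Shi's hierarchy is in fact *not* iterated dominance in the win-or-lose game. When the crews cannot see each other, F dominates D in that game, although the gap never closes. One has to let the harms differ in severity.

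The iterated deletion of weakly dominated strategies is also called *iterated admissibility*. It describes cautious agents who assume that the others are cautious, that the others assume this too, and so on (Brandenburger, Friedenberg, and Keisler 2008). Several ideas from this literature are used below. Berwanger (2007) analyses iterated admissibility through values of positions. Börgers (1993) studies dominance when utilities are only known ordinally. The substitution of tied strategies in Lemma 6 is in the spirit of Marx and Swinkels (1997), although their assumption that indifference transfers between players need not hold here. Lemma 8 uses the idea behind the reduced normal form of Kohlberg and Mertens (1986).

## 3 Extensive form games terminology

The *players* are a finite nonempty set of *agents* together with Nature. Nature has no preferences and is never responsible.

**Definition 1.** A *game* is a finite rooted tree with the following structure.

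1. Each non-leaf node has at least two children and belongs to a player.
2. The nodes of each player are partitioned into *information sets*. Those of Nature are singletons.
3. Each information set has its own set of *actions*, which is in bijection with the edges leaving each of its nodes.
4. (Perfect recall.) The paths to any two nodes in an information set of a player contain the same sequence of actions of that player.

The game has *perfect information* if all information sets are singletons.

The leaves are called *outcomes*, and $\Omega$ is the set of all of them. By $\Omega(I)$ and $\Omega(\alpha)$ I denote the sets of outcomes whose paths meet information set $I$ and use action $\alpha$, respectively.

A *strategy* $s\in S_a$ of player $a$ chooses an action $s(I)$ at each of her information sets. It *allows* an outcome if it chooses all of her actions on the path to that outcome. Let $Out(s)$ be the set of outcomes it allows. Let $Out(s,I)$ be the set of outcomes in $\Omega(I)$ on whose paths $s$ chooses all of her actions from $I$ onwards.

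A profile of strategies is often written as $(s,r)$, where $s\in S_a$ and $r\in S_{-a}$ lists the strategies of all other players, including Nature. Its outcome $out(s,r)$ is the only outcome allowed by all of its strategies.

For an action $\alpha$ of agent $a$, let $End(\alpha)$ be the set of outcomes on whose paths $\alpha$ is her last action. Let $Next(\alpha)$ be the set of her information sets at which $\alpha$ is her most recent action. Perfect recall gives the disjoint unions

$$\Omega(\alpha)=End(\alpha)\sqcup\bigsqcup_{J\in Next(\alpha)}\Omega(J),\tag{1}$$

$$Out(s,I)=End(s(I))\sqcup\bigsqcup_{J\in Next(s(I))}Out(s,J).\tag{2}$$

The sets $\Omega$ and $Out(s)$ split in the same way, into the outcomes where $a$ never acts and the parts that correspond to her first information sets. By *backward induction* I mean induction along these decompositions.

## 4 Hierarchy of responsibility gaps

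**Definition 2.** For an agent $a$ and a set $Z\subseteq\Omega$, the set $\mathsf C_a(Z)$ consists of all $w\in Z$ for which $a$ has an information set $I$ and a strategy $t$ such that $w\in\Omega(I)$ and $Out(t,I)\cap Z=\varnothing$.

Informally, at some point of the play the agent knew how to prevent $Z$. Under perfect information this agrees with Shi's definition. She allows the preventing strategy to start at a node of any agent, but a path that ends in $Z$ can leave the winning region of $a$ only at a node of $a$.

From now on, fix a game and a set $X\subseteq\Omega$ of *harmful* outcomes.

**Definition 3.** The *gap of order $k$* and the *permanent gap* are defined by

$$\mathsf G_0=X,\qquad \mathsf G_{k+1}=\mathsf G_k\setminus\bigcup_a\mathsf C_a(\mathsf G_k),\qquad \mathsf G_\infty=\bigcap_k\mathsf G_k.$$

Agent $a$ is *responsible at order $k+1$* in the outcomes of $\mathsf C_a(\mathsf G_k)$.

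### 4.1 The permanent gap

Call a set $Z\subseteq\Omega$ *stable* if, whenever it meets $\Omega(I)$ for an information set $I$ of an agent, it meets $\Omega(\alpha)$ for every action $\alpha$ at $I$.

**Lemma 1.** *$\mathsf G_\infty$ is the largest stable subset of $X$.*

*Proof.* First, $Z$ is stable if and only if $\mathsf C_a(Z)=\varnothing$ for every agent $a$. Indeed, if $Z$ meets $\Omega(I)$ but not $\Omega(\alpha)$, then choosing $\alpha$ prevents $Z$ from $I$. Conversely, if $Z$ is stable and meets $\Omega(I)$, then it meets $Out(t,I)$ for every $t$, by statements (1), (2), and backward induction.

The game is finite, so $\mathsf G_\infty=\mathsf G_k=\mathsf G_{k+1}$ for large $k$. Hence, $\mathsf G_\infty$ is stable. If $Z\subseteq\mathsf G_k$ is stable, then $Z\cap\mathsf C_a(\mathsf G_k)\subseteq\mathsf C_a(Z)=\varnothing$, so $Z\subseteq\mathsf G_{k+1}$. Therefore, $\mathsf G_\infty$ contains every stable subset of $X$. ∎

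It follows that Shi's theorem, as a statement about all harms, cannot be extended at all.

**Theorem 1.** *The permanent gap is empty for every $X\subsetneq\Omega$ if and only if the game has perfect information and no nodes of Nature.*

*Proof.* The "if" part is Theorem 5 of Shi (2024). It also follows from Lemma 1: in such a game, a stable set with an outcome below a node has an outcome below each child of that node, so it is $\varnothing$ or $\Omega$.

For the converse, let $u$ be a node of Nature or a node in a non-singleton information set. Fix a child $c$ of $u$, and let $X$ be the set of outcomes outside the subtree rooted at $c$. Since $u$ has another child, every node outside this subtree has an outcome of $X$ at or below it.

Suppose that $X$ meets $\Omega(I)$ for an information set $I$ of an agent. Then $I$ has a node $v\ne u$ outside the subtree. This is clear if $u\notin I$. If $u\in I$, any other node of $I$ will do, by perfect recall. All children of $v$ are outside the subtree, so $X$ meets $\Omega(\alpha)$ for every action $\alpha$ at $I$. Thus, $X$ is stable and $\mathsf G_\infty=X\neq\varnothing$. ∎

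The question under imperfect information is therefore which harms remain in the gap, and what it means that they do.

### 4.2 Blameless strategies

The *rank* $rk(w)$ of an outcome is the least $k$ such that $w\notin\mathsf G_k$, or $\infty$ if there is none. The *value* of an information set $I$ of agent $a$ is

$$val(I)=\min_{t\in S_a}\ \max\{rk(w)\mid w\in Out(t,I)\}.$$

Thus, $val(I)\le k$ if and only if $a$ can prevent $\mathsf G_k$ from $I$. The next lemma follows from Definition 3 by induction on $k$.

**Lemma 2.** *An outcome belongs to $\mathsf G_k$ if and only if it is harmful and its path meets no information set of an agent with value less than $k$.*

Let $m_a$ be a strategy that chooses, at each information set of $a$, an action $\alpha$ minimising

$$\max\big(\{rk(w)\mid w\in End(\alpha)\}\cup\{val(J)\mid J\in Next(\alpha)\}\big).$$

By statement (2) and backward induction, the largest rank in $Out(m_a,I)$ is $val(I)$, and $val(J)\le val(I)$ for every $J\in Next(m_a(I))$.

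The *$k$-repair* $s^{[k]}$ of a strategy $s\in S_a$ follows $m_a$ at the information sets of value less than $k$ and follows $s$ elsewhere. By the last inequality,

$$val(I)<k\quad\text{implies}\quad Out(s^{[k]},I)=Out(m_a,I).\tag{3}$$

Repairs leave the strategies of Nature unchanged and apply to profiles coordinatewise.

**Definition 4.** The set $T^k_a$ of *$k$-blameless* strategies consists of the strategies of $a$ that allow no outcome in which $a$ is responsible at an order at most $k$. All strategies of Nature are $k$-blameless.

Write $T^k$ for the product of these sets. For any set $P$ of profiles, let $harm(P)$ be the set of harmful outcomes of the profiles in $P$. Call a profile *$k$-critical for $a$* if its play meets an information set of $a$ with value at most $k$.

**Lemma 3.** *For any agent $a$, any $s\in S_a$, any $r\in S_{-a}$, and any $k\ge0$:*

1. *$s^{[k]}\in T^k_a$.*
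2. *$harm(T^k)=\mathsf G_k$.*
3. *If $(s,r)$ is not $k$-critical for $a$, then $out(s^{[k+1]},r)=out(s,r)$.*
4. *If $(s,r)$ is $k$-critical for $a$, then $out(s^{[k+1]},r^{[k]})$ is harmless. If in addition $r\in T^k_{-a}$, then $out(s^{[k+1]},r)$ is harmless too.*

*Proof.* For item 1, suppose that $s^{[k]}$ allows $w\in\mathsf C_a(\mathsf G_j)$ with $j<k$. The path to $w$ meets an information set $I$ of $a$ with $val(I)\le j$. By statement (3), $rk(w)\le j$, which contradicts $w\in\mathsf G_j$.

For item 2, in each outcome of $X\setminus\mathsf G_k$ some agent is responsible at an order at most $k$. Hence, $harm(T^k)\subseteq\mathsf G_k$. Conversely, take any profile with an outcome in $\mathsf G_k$. Its $k$-repair is in $T^k$ by item 1 and has the same outcome by Lemma 2.

Item 3 holds because the repair changes no action on the path of play.

For item 4, both profiles in question belong to $T^k$. If the outcome $w$ of either is harmful, then $w\in\mathsf G_k$ by item 2. Its path meets no information set of value less than $k$, by Lemma 2. It meets no information set of $a$ with value $k$, by statement (3). Thus, the repairs change no action on this path, and $w=out(s,r)$. But then $(s,r)$ is not $k$-critical for $a$. ∎

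## 5 Responsibility gap and iterated admissibility

**Definition 5.** A *loss function* is a function $\ell:\Omega\to[0,\infty)$ that is positive exactly on $X$. A *loss profile* assigns a loss function $\ell_a$ to each agent $a$. It is *common* if all these functions are equal.

In other words, the agents care only about harm, but may rank the harmful outcomes in any way. I write $\ell(s,r)$ for $\ell(out(s,r))$. This notation extends by expectation to mixed strategies and to *beliefs*, which are probability distributions on $S_{-a}$.

Let $P$ be a product of sets of strategies. A strategy $s\in P_a$ is *$\ell$-dominated on $P$* if there is a mixture $\tau$ over $P_a$ such that $\ell(\tau,r)\le\ell(s,r)$ for all $r\in P_{-a}$, with at least one strict inequality.

**Definition 6.** The following two procedures start with all strategies and never delete a strategy of Nature.

1. *Unknown losses.* The set $E^{k+1}_a$ is obtained from $E^k_a$ by deleting the strategies that are $\ell$-dominated on $E^k$ for every loss function $\ell$.
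2. *Known losses.* For a given loss profile, $R^{k+1}_a$ is obtained from $R^k_a$ by deleting the strategies that are $\ell_a$-dominated on $R^k$. Let $R^\infty=\bigcap_kR^k$.

The second procedure is the usual iterated admissibility. The first keeps a strategy as long as some way of weighing the harms excuses it.

### 5.1 In games with unknown losses

**Lemma 4.** *Each $s\in T^k_a\setminus T^{k+1}_a$ is $\ell$-dominated on $T^k$ for every loss function $\ell$.*

*Proof.* By Lemma 3, the strategy $s^{[k+1]}$ belongs to $T^k_a$, and against each $r\in T^k_{-a}$ it yields either a harmless outcome or the same outcome as $s$. By assumption, $s$ allows some $w\in\mathsf C_a(\mathsf G_k)$. By item 2 of Lemma 3, there is $r\in T^k_{-a}$ with $out(s,r)=w$. This profile is $k$-critical for $a$, so $s^{[k+1]}$ is strictly better against $r$. ∎

**Theorem 2.** *$E^k=T^k$ for every $k\geq 0$. In particular, $harm(E^k)=\mathsf G_k$.*

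*Proof.* By induction on $k$ and Lemma 4, it suffices to find, for each $s\in T^{k+1}_a$, a loss function under which $s$ is undominated on $T^k$. Let $N=|T^k_{-a}|$. Let $\ell$ be $1$ on $X\cap Out(s)$ and $N$ on $X\setminus Out(s)$. I show that $s$ minimises the total loss $\sum_{r\in T^k_{-a}}\ell(t,r)$ over $t\in T^k_a$, which rules out domination.

The total loss of $s$ is at most $N$. If $t$ allows an outcome in $\mathsf G_k\setminus Out(s)$, then its total loss is at least $N$, by item 2 of Lemma 3.

Suppose that $t$ allows no such outcome. Then it allows every $w\in\mathsf G_k\cap Out(s)$. Otherwise, let $I$ be the first information set of $a$ on the path to $w$ such that $t(I)\neq s(I)$. Since $s\in T^{k+1}_a$, we have $w\notin\mathsf C_a(\mathsf G_k)$. Hence, $Out(t,I)$ contains an outcome of $\mathsf G_k$. That outcome is allowed by $t$, by perfect recall, and is not allowed by $s$, a contradiction.

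Thus, by item 2 of Lemma 3, whenever $s$ yields a harmful outcome against some $r\in T^k_{-a}$, the strategy $t$ yields the same outcome. Its total loss is therefore at least that of $s$. ∎

Theorem 2 holds agent by agent: a strategy survives $k$ rounds exactly when it cannot make its owner responsible at any of the first $k$ orders.

### 5.2 In games with known losses

Fix a loss profile. Known losses may delete a strategy earlier than unknown losses do, and this can obstruct later deletions. The strategy that would have dominated $s$, or the profile against which it is strictly better, may be gone by the time it is needed. The next lemma provides surviving substitutes for deleted strategies.

**Lemma 5.** *One can assign to each strategy $s$ of each player $a$ mixtures $F^k(s)$ over $R^k_a$, with $F^0(s)=s$ and with $F^k(s)=s$ for Nature, so that the following hold.*

1. *$\ell_a(F^{k+1}(s),r)\le\ell_a(F^k(s),r)\le\ell_a(s,r)$ for each agent $a$ and each $r\in R^k_{-a}$.*
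2. *Applying $F^k$ to all coordinates of a profile with a harmless outcome gives a mixed profile that is harmless with probability one.*

*Moreover, every belief of agent $a$ on $R^k_{-a}$ has a best reply, among all strategies in $S_a$, that belongs to $R^{k+1}_a$.*

*Proof.* For $t\in R^k_a$, consider the mixtures over $R^k_a$ that are at least as good as $t$ against each $r\in R^k_{-a}$. They form a nonempty compact set. Let $D^k(t)$ be one of them with the least total loss against $R^k_{-a}$. Its support contains no dominated strategy, because replacing that strategy with a dominating mixture would reduce the total. Thus, $D^k(t)$ is a mixture over $R^{k+1}_a$.

Extend $D^k$ linearly and let $F^{k+1}(s)=D^k(F^k(s))$. Item 1 follows by induction. For item 2, apply $D^k$ to one agent at a time. Each step leaves the profile within $R^k$ and keeps the expected loss of that agent at zero. Hence, it keeps the probability of harm at zero.

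Finally, if $s$ is a best reply to a belief on $R^k_{-a}$, then so is every strategy in the support of $F^{k+1}(s)$, by item 1. ∎

**Lemma 6.** *For any agent $a$, any $s\in R^{k+1}_a$, and any $r\in R^k_{-a}$,*

$$\ell_a\big(F^{k+1}(s^{[k+1]}),r\big)=\ell_a(s,r).\tag{4}$$

*If $(s,r)$ is $k$-critical for $a$, then both sides are zero.*

*Proof.* The proof is by induction on $k$. If $(s,r)$ is not $k$-critical for $a$, then the left side of (4) is at most the right side, by item 3 of Lemma 3 and item 1 of Lemma 5.

Suppose that $(s,r)$ is $k$-critical for $a$. By item 4 of Lemma 3 and item 2 of Lemma 5, the mixed profile

$$\Big(F^k(s^{[k+1]}),\ \big(F^k(r_b^{[k]})\big)_{b\ne a}\Big)$$

is harmless with probability one. Replace $F^k(r_b^{[k]})$ with $r_b$, for one player $b\neq a$ at a time. If $k=0$ or $b$ is Nature, nothing changes. Otherwise, $r_b\in R^k_b$ and the other coordinates are supported on $R^k_{-b}\subseteq R^{k-1}_{-b}$. By the induction hypothesis, the replacement leaves the expected loss of $b$ unchanged. Hence, the profile stays harmless with probability one.

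At the end, $\ell_a(F^k(s^{[k+1]}),r)=0$. By item 1 of Lemma 5, the left side of (4) is zero.

Thus, $F^{k+1}(s^{[k+1]})$ is a mixture over $R^k_a$ that is at least as good as $s$ against every $r\in R^k_{-a}$. Since $s$ is undominated on $R^k$, equality holds for every such $r$. ∎

**Theorem 3.** *$harm(R^k)\subseteq\mathsf G_k$ for every loss profile and every $k\ge0$.*

*Proof.* Suppose that a profile in $R^k$ has a harmful outcome outside $\mathsf G_k$. By Lemma 2, it is $j$-critical for some agent $a$ and some $j<k$. Since $R^k\subseteq R^{j+1}$, Lemma 6 shows that the loss of $a$ is zero, a contradiction. ∎

In Shi's original setting, this bound is attained at all orders at once.

**Theorem 4.** *If the game has perfect information, then there is a loss profile such that $R^k=T^k$, and hence $harm(R^k)=\mathsf G_k$, for every $k\ge0$.*

The proof is in Appendix A, which also shows that the profile cannot always be taken to be common.

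### 5.3 In games with a common loss

Theorem 2 lets each agent excuse each strategy with a different loss function. One might suspect that the permanent gap is only a product of this freedom, and that it would shrink for a team with a single, known objective. This subsection shows that no outcome of the permanent gap can be excluded in this way.

Let $Z=\mathsf G_\infty$ be nonempty. For an action $\alpha$ at an information set $I$ of an agent such that $Z$ meets $\Omega(I)$, let

$$x(\alpha)=\frac{|Z\cap\Omega(\alpha)|}{|Z\cap\Omega(I)|}.$$

This number is positive by Lemma 1. At all other information sets, including those of Nature, let $x$ be uniform. Choosing actions independently with these probabilities gives each player a mixed strategy $x_a$ with full support. Define

$$\lambda(z)=\frac{1}{|Z|}\prod_{\alpha\text{ on the path to }z}\frac1{x(\alpha)}\quad\text{for }z\in Z,$$

and let $\lambda$ be zero outside $Z$. For the two crews who cannot see each other, $\lambda$ is $3/2$ for a collision and $3/4$ for a near miss.

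**Lemma 7.** *$\lambda(s,x_{-a})=1$ for every agent $a$ and every $s\in S_a$.*

*Proof.* For an information set $I$ of $a$, let

$$K(I)=\sum_{z\in Z\cap Out(s,I)}\ \prod_\alpha\frac1{x(\alpha)},$$

where $\alpha$ ranges over the actions of $a$ on the path to $z$ from $I$ onwards. Backward induction shows that $K(I)=|Z\cap\Omega(I)|$. If $Z$ misses $\Omega(I)$, both sides are zero. Otherwise, with $\alpha=s(I)$, statements (2) and (1) give

$$K(I)=\frac{|Z\cap End(\alpha)|+\sum_{J\in Next(\alpha)}K(J)}{x(\alpha)}=\frac{|Z\cap\Omega(\alpha)|}{x(\alpha)}=|Z\cap\Omega(I)|.$$

In the expectation $\lambda(s,x_{-a})$, the probabilities of the other players' actions cancel against the corresponding factors of $\lambda$. Hence, $|Z|\cdot\lambda(s,x_{-a})$ is the number of outcomes in $Z$ where $a$ never acts, plus the sum of $K(I)$ over her first information sets. This total is $|Z|$. ∎

Under $\lambda$, no strategy is dominated. However, $\lambda$ need not be a loss function, because it vanishes on $X\setminus Z$. Arbitrarily small losses on those outcomes can break ties and start a chain of deletions. The next lemma identifies what such a chain preserves.

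The *row* of $s\in S_a$ is the vector $(\lambda(s,r))_{r\in S_{-a}}$. Let $\Pi_a$ be the convex hull of the rows of the strategies in $S_a$. A set of strategies of $a$ is *spanning* if every vertex of the polytope $\Pi_a$ is the row of one of its members.

**Lemma 8.** *There is $\gamma>0$ such that the following holds for every loss profile with $|\ell_a(z)-\lambda(z)|<\gamma$ for all $a$ and $z$. For each agent $a$ and each $k$:*

1. *$R^k_a$ is spanning.*
2. *For each belief $\mu$ on $S_{-a}$, there is a belief $\mu'$ on $R^k_{-a}$ such that $\lambda(t,\mu')=\lambda(t,\mu)$ for all $t\in S_a$.*

*Proof.* Let $\rho$ be a vertex of $\Pi_a$. Choose a vector $c$ such that $\rho$ is the only minimiser of $c\cdot\rho'$ over $\rho'\in\Pi_a$. For small $\eta>0$, all entries of $x_{-a}+\eta c$ are positive. Normalise this vector to a belief $\mu_\rho$. By Lemma 7, $x_{-a}\cdot\rho'=1$ throughout $\Pi_a$. Hence, the best replies to $\mu_\rho$ under $\lambda$ are exactly the strategies with row $\rho$. There are finitely many agents, vertices, and strategies, so one can choose $\gamma>0$ such that, in each case, all other strategies are worse by at least $2\gamma$.

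For a given $k$, item 1 for all agents implies item 2. Indeed, every strategy of an agent $b$ then has the same row as some mixture over $R^k_b$. Substitute these mixtures for the coordinates of a profile $r\in S_{-a}$, one agent at a time. No step changes $\lambda(t,r)$, because the rows of all agents are taken with respect to the same function $\lambda$. Averaging the results according to $\mu$ gives $\mu'$.

Item 1 is clear for $k=0$. Suppose that it holds for $k$, and let $\rho$ be a vertex of $\Pi_a$. Apply item 2 to $\mu_\rho$. By the choice of $\gamma$, every best reply to $\mu_\rho'$ under $\ell_a$ has row $\rho$. By Lemma 5, one such best reply belongs to $R^{k+1}_a$. ∎

**Theorem 5 (main theorem).** *For any harmful outcome $w$, the following are equivalent:*

1. *$w\in\mathsf G_\infty$;*
2. *$w\in harm(R^\infty)$ for some loss profile;*
3. *$w\in harm(R^\infty)$ for some common loss profile, and for all loss profiles sufficiently close to it.*

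*Proof.* Item 3 implies item 2, and item 2 implies item 1 by Theorem 3. Suppose that $w\in Z=\mathsf G_\infty$.

Choose $\kappa>0$ smaller than the probability $x_{-a}(r)$ for every agent $a$ and every $r\in S_{-a}$. Choose $\delta$ such that $0<\delta<\min\{\lambda(w),\gamma/2\}$. Let $\lambda'$ be obtained from $\lambda$ by subtracting $\delta$ at $w$. Consider the loss profiles such that

$$|\ell_a(z)-\lambda'(z)|<\kappa\delta/2\quad\text{for all }a\text{ and }z.\tag{5}$$

They form an open set of loss profiles. This set contains a common profile: take $\lambda'$ on $Z$ and a small positive constant on $X\setminus Z$. Since $\kappa<1$, every profile in this set satisfies the assumption of Lemma 8.

Fix such a profile. I show by induction on $k$ that every player has a strategy in $R^k$ that allows $w$. This is clear for $k=0$ and for Nature.

For the induction step, consider an agent $a$ and take $r\in R^k_{-a}$ whose coordinates all allow $w$. By the choice of $\kappa$, there is a belief $\nu$ such that $x_{-a}=\kappa r+(1-\kappa)\nu$. Let $\nu'$ be the belief on $R^k_{-a}$ given by Lemma 8, and let

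$$\mu=\kappa r+(1-\kappa)\nu'.$$

Then $\mu$ is a belief on $R^k_{-a}$, and $\lambda(t,\mu)=1$ for every $t\in S_a$ by Lemma 7.

If $t$ allows $w$, then $w$ has probability at least $\kappa$ when $t$ is played against $\mu$. Hence, $\lambda'(t,\mu)\le1-\kappa\delta$, and $\ell_a(t,\mu)<1-\kappa\delta/2$ by statement (5). If $t$ does not allow $w$, then $\lambda'(t,\mu)=1$ and $\ell_a(t,\mu)>1-\kappa\delta/2$. Thus, every best reply to $\mu$ allows $w$. By Lemma 5, one of them belongs to $R^{k+1}_a$.

The sequence $R^k$ is eventually constant. Therefore, $w\in harm(R^\infty)$. ∎

The harm does not disappear if the agents are also required to have correct beliefs.

**Corollary 1.** *Let Nature move uniformly at random. The permanent gap is nonempty if and only if, for some common loss profile, harm has positive probability in a Nash equilibrium supported on $R^\infty$.*

*Proof.* The "if" part follows from Theorem 3. Conversely, let the common loss function $\ell$ be $\lambda$ on $Z$ and $\gamma/2$ on $X\setminus Z$. By Lemma 8, each agent has a mixture $y_a$ over $R^\infty_a$ with the same row as $x_a$. Let Nature keep its uniform strategy. Substituting one agent at a time in Lemma 7 gives $\lambda(t,y_{-a})=1$ for all $t\in S_a$.

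By Theorem 3, $\ell$ and $\lambda$ agree on the outcomes of $R^\infty$, so $\ell(y)=1$. At the same time, $\ell(t,y_{-a})\ge\lambda(t,y_{-a})=1$ for every $t$. Thus, $y$ is an equilibrium with positive expected loss. ∎

A natural response to a gap is to look for a further form of responsibility that fills it. Theorem 5 shows the cost of doing so. A *blame assignment* gives each agent a set $B_a\subseteq X$ of outcomes in which she is blamed. Its *gap* is $X\setminus\bigcup_aB_a$. Call it *fair* if, for every common loss profile, it blames nobody in the outcomes of $R^\infty$.

**Corollary 2.** *A blame assignment is fair if and only if its gap contains $\mathsf G_\infty$. In particular, higher-order counterfactual responsibility, given by $B_a=\bigcup_k\mathsf C_a(\mathsf G_k)$, is fair and has the smallest gap among all fair assignments.*

*Proof.* By Theorem 5, the harmful outcomes in which a fair assignment must blame nobody are exactly those of $\mathsf G_\infty$. By Definition 3, this set is the gap of higher-order counterfactual responsibility. ∎

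## 6 Complexity of closing the gap

For an explicitly given game, $\mathsf C_a(Z)$ can be computed by backward induction, and the hierarchy becomes constant within $|\Omega|$ steps. Thus, $\mathsf G_\infty$ can be computed in polynomial time. By Theorem 5, one can decide in polynomial time whether iterated admissibility avoids the harm for all loss profiles, although the agents may have exponentially many strategies.

Jiang and Naumov (2025) describe mechanisms more succinctly. The agents act once each, in a fixed order, by setting disjoint blocks of Boolean variables, and a Boolean formula determines which outcomes are harmful. Call this a *mechanism with partial observation* if each agent sees only a specified subset of the earlier variables.

With full observation, the gap of a four-agent mechanism closes by order four, provided that some outcome is harmless. Partial observation changes this.

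**Theorem 6.** *Deciding whether $\mathsf G_\infty=\varnothing$ in a mechanism with partial observation is EXPTIME-complete, even with four agents and no moves of Nature. For every $n\ge 1$, there is such a four-agent mechanism, of size polynomial in $n$, whose gap first becomes empty at order $2^n$.*

The proof is in Appendix B.

## 7 Conclusion

The hierarchy of counterfactual responsibility gaps is defined without preferences or beliefs. Nevertheless, in finite games with perfect recall, its orders are the rounds of cautious reasoning among agents who know only that everybody wants to avoid the harm. Its limit consists of the harms that such reasoning can leave possible even in a team with one known loss function. This gives a designer a concrete reason to close the gap.

Two questions remain. For known losses under imperfect information, this paper identifies the limit of the hierarchy but gives only an upper bound at the finite orders. I do not know whether a nonempty $\mathsf G_k$ always means that some harm survives $k$ rounds for some loss profile. I also do not know whether Shi's combined hierarchy, which includes responsibility for seeing to it, has a similar interpretation.

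As for Überlingen, international procedures were afterwards amended to state that crews must follow the on-board advisory even against a controller's instruction. In the terms of Table 1, the remedy was to change the game by withdrawing action D.

# Technical Appendix

## A Proof of Theorem 4

Fix an agent $a$. Define $d(u)$ for each node $u$ from the leaves upwards. At a leaf, it is the rank. At a node of $a$, it is the minimum over the children. At any other node, it is the maximum over the children. Thus, $d(u)\le k$ if and only if $a$ can prevent $\mathsf G_k$ from $u$.

Next, define $\theta(u)>0$ from the root downwards, starting with $1$ at the root. If $u$ belongs to $a$, or if $d$ is the same at all children of $u$, then each child receives $\theta(u)$. Otherwise, the children $c$ with $d(c)=d(u)$ receive $2\theta(u)$ and the others receive $\theta(u)/2$. Let $\ell_a(w)=\theta(w)$ for each harmful outcome $w$.

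I prove $R^k=T^k$ for this loss profile by induction on $k$. By Lemma 4, it suffices to show that no $s\in T^{k+1}_a$ is $\ell_a$-dominated on $T^k$.

Let $V(u)=\theta(u)$ if $d(u)>k$, and $V(u)=0$ otherwise. On the outcomes, $V$ equals $\ell_a$ inside $\mathsf G_k$ and is zero outside it. At a node of $a$, the number $V(u)$ is the minimum of $V$ over the children.

At any other non-leaf node, $V(u)$ is an average of $V$ over the children with strictly positive weights. If $d(u)\le k$, or if $d$ is the same at all children, this holds because $V$ equals $V(u)$ at all children. In the remaining case $V(u)=\theta(u)$, while $V$ is $2\theta(u)$ at some children and at most $\theta(u)/2$ at the rest, and both groups are nonempty.

Choosing actions independently with these weights defines a belief $\pi$ with full support on $S_{-a}$. By induction on the tree,

$$V(t,\pi)\ge V(\text{root})\quad\text{for every }t\in S_a.\tag{6}$$

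Equality holds for $t=s$. Otherwise, on some path that it allows, $s$ moves from a node $u$ of $a$ to a child $c$ with $V(c)>V(u)$. This means that $d(u)\le k<d(c)$. Then $s$ allows an outcome of $\mathsf G_k$ in the subtree rooted at $c$. That outcome is in $\mathsf C_a(\mathsf G_k)$, contrary to $s\in T^{k+1}_a$.

By item 2 of Lemma 3, $\ell_a$ and $V$ agree on the outcomes of $T^k$. Moreover, for every $t\in T^k_a$ and every $r\in S_{-a}$,

$$\ell_a(t,r^{[k]})=V(t,r^{[k]})=V(t,r).\tag{7}$$

The second equality holds because the two plays can diverge only at a node of value less than $k$. In that case both outcomes are outside $\mathsf G_k$, by Lemma 2.

Suppose that a mixture $\tau$ dominates $s$ on $T^k$. By statement (7), $V(\tau,r)\le V(s,r)$ for all $r\in S_{-a}$. The inequality is strict for some $r\in T^k_{-a}$. Hence, $V(\tau,\pi)<V(s,\pi)=V(\text{root})$, which contradicts statement (6). ∎

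**A common profile need not suffice.** Let agents $a,b,a,b$ in turn either stop or continue. Stopping at step $i$ gives a harmful outcome $w_i$, and continuing to the end is harmless. Then $\mathsf G_3=\{w_1\}$.

Suppose that $w_1$ survives three rounds under a common loss function $\ell$. The strategies that never stop survive all rounds, and stopping at step 4 is deleted in the first round. Comparing stopping at step 1 with never stopping shows that stopping at step 2 survives two rounds and that $\ell(w_1)<\ell(w_2)$. In the same way, stopping at step 3 survives one round and $\ell(w_2)<\ell(w_3)$. But then stopping at step 1 dominates stopping at step 3 in the first round, a contradiction.

## B Proof of Theorem 6

For the upper bound, build the game tree, which has exponential size, and compute $\mathsf G_\infty$ as in Section 6.

For the lower bound, recall that EXPTIME is the class of languages accepted by alternating Turing machines in polynomial space (Chandra, Kozen, and Stockmeyer 1981). Fix such a machine and an input. Encode the configurations by the strings in $Q=\{0,1\}^n$, with $n$ polynomial in the input length, and treat ill-formed strings as rejecting. We may assume that each existential or universal configuration has two successors, numbered $0$ and $1$. Let $p^*$ be the initial configuration.

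For $i\in\{0,1\}$, define

$$Pre(p,i)=\begin{cases}\varnothing,&p\text{ is accepting};\\ \{p\},&p\text{ is rejecting};\\ \{\text{successor }i\text{ of }p\},&p\text{ is existential};\\ \text{the set of both successors of }p,&p\text{ is universal}.\end{cases}$$

Also, let $Pre(p,2)=\{p^*\}$ and $Pre(p,3)=Q$. The relation $q\in Pre(p,i)$ is expressed by a Boolean formula constructible in polynomial time. Define an increasing sequence by

$$M_0=\varnothing,\qquad M_{k+1}=\{p\in Q\mid Pre(p,i)\subseteq M_k\text{ for some }i\}.$$

As long as $p^*\notin M_k$, options 2 and 3 contribute nothing, and the sequence follows the usual inductive definition of acceptance. If $p^*\in M_k$, then $M_{k+1}=Q$. Hence, the machine accepts if and only if $M_k=Q$ for some $k$.

The mechanism is as follows.

- Agents 1 and 2 see nothing and choose pairs $(p_1,q_1)$ and $(p_2,q_2)$ from $Q\times Q$. Let $p=p_1\oplus p_2$ and $q=q_1\oplus q_2$, where $\oplus$ is bitwise exclusive or.
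- Agent 3 sees only $p_1$ and $p_2$, and chooses $i\in\{0,1,2,3\}$.
- Agent 4 sees only $q_1$ and $q_2$, and chooses $j\in\{0,1,2,3\}$.

An outcome is harmful if and only if

$$\big(j=3\wedge q\in Pre(p,i)\big)\vee\big(i=3\wedge p\in Pre(q,j)\big).$$

I claim that $\mathsf G_k$ consists of the harmful outcomes with $p\notin M_k$ and $q\notin M_k$. This is clear for $k=0$. Assume it for $k$.

Membership in $\mathsf G_k$ then depends only on $(p,q,i,j)$. Whatever agent 1 or agent 2 chooses, all values of this tuple remain possible. Hence, neither of them is responsible for $\mathsf G_k$ in any outcome.

Consider an information set of agent 3 with $p\notin M_k$. An action $i<3$ prevents $\mathsf G_k$ if and only if $Pre(p,i)\subseteq M_k$. For $i=3$ both conditions fail, because $Q\not\subseteq M_k$ and the outcomes with $q=p$ and $j=3$ are in $\mathsf G_k$. Thus, agent 3 is responsible in an outcome of $\mathsf G_k$ exactly when $p\in M_{k+1}$. Symmetrically, agent 4 is responsible exactly when $q\in M_{k+1}$. This proves the claim for $k+1$.

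Every outcome with $i=j=3$ is harmful. Therefore, $\mathsf G_k=\varnothing$ if and only if $M_k=Q$, and $\mathsf G_\infty=\varnothing$ if and only if the machine accepts.

Finally, identify $Q$ with $\{0,\dots,2^n-1\}$ and let $p^*=2^n-1$. For $i\in\{0,1\}$, replace the definition above with $Pre(0,i)=\varnothing$ and $Pre(p,i)=\{p-1\}$ for $p>0$. The formula still has polynomial size, and $M_k=\{0,\dots,k-1\}$ for each $k\le2^n$. Hence, the gap first becomes empty at order $2^n$. ∎
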